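# Sharp iteration bounds for primal–dual affine scaling algorithms for nonlinear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the worst-case number of iterations of the primal–dual affine scaling algorithms that Jansen, Roos, Terlaky and Yoshise analyzed for nonlinear $P_*(\kappa)$ complementarity problems. Let $n$ be the dimension, $r\in[0,n]$ the degree of scaling, and $\gamma$ the constant in their smoothness condition, whose other parameters we fix. With the best possible step sizes, reducing the gap by a factor $\exp(L)$, $L\ge1$, from a central point takes in the worst case a number of iterations of exact order
$$n\left(1+\kappa+\gamma\sqrt{1+\kappa}\right)\frac{L^2}{1+\min\{r,1\}L}.$$
The lower bound holds for all step sizes that keep the iterates positive. It requires $n$ to be large and, if $\gamma<\sqrt{1+\kappa}$, that $\max\{r,1\}^2\ln((1+\kappa)nL)\le cn$ for a small constant $c$. In particular, the bounds $\mathcal O(nL^2)$ for the classical algorithm and $\mathcal O(nL)$ for the Dikin-type algorithm are attained by linear programs, for $L$ up to exponential in $n$.

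## 1 Introduction

Primal–dual affine scaling algorithms are among the simplest interior point methods. They use neither a barrier parameter nor a corrector, so only the step size remains to be chosen. Throughout, $L$ denotes the logarithm of the ratio between the initial and the required gap. Monteiro et al. [10] proved the bound $\mathcal O(nL^2)$ for the classical algorithm in linear and convex quadratic programming. Jansen et al. [5] obtained $\mathcal O(nL)$ for a Dikin-type algorithm. In [6] the two became the members $r=0$ and $r=1$ of one family.

Jansen, Roos, Terlaky and Yoshise [7] extended this family to nonlinear complementarity problems (NCP) with $P_*(\kappa)$ Jacobians, under a new smoothness condition with constant $\gamma$. Put
$$H=n\left(1+\kappa+\gamma\sqrt{1+\kappa}\right).$$
When that condition holds for steps up to length one, their Corollary 4.7 gives $\mathcal O(HL/r)$ iterations for $0<r\le1$. For $r=0$ and a central start, their Theorem 4.10 uses $\mathcal O((n(1+\kappa)+\gamma\sqrt{1+\kappa}\,n^{3/2})L^2)$ iterations. These estimates use short steps of fixed length inside a neighborhood of the central path, so one might expect better step sizes to improve them. The adaptive first order method of Potra [11] has a bound of order $nL^2$ up to logarithmic factors. For path-following, on the other hand, Ma et al. [9] recently reduced the dependence on $\kappa$ in linear problems to $\sqrt\kappa$.

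The lower bounds known to us are much smaller. Todd [12] and Todd and Ye [13] showed that affine scaling and related long-step methods may need $\Omega(n^{1/3})$ iterations to reduce the gap by a constant factor. Deza et al. [3] forced the central path to make $\sqrt n$ turns, up to logarithmic factors. Allamigeon et al. [1] obtained exponentially many turns, with exponentially large $L$. In linear programming, a count of turns cannot by itself exceed the bound $\mathcal O(\sqrt nL)$ of path-following.

In this paper we show that the worst-case complexity of the family, from a central start and with optimally chosen step sizes, has the order
$$\frac{HL^2}{1+\min\{r,1\}L}.$$
We assume that $n$ is large, $L\ge1$ and $0\le r\le n$. If $\gamma<\sqrt{1+\kappa}$ we also assume that $\max\{r,1\}^2\ln((1+\kappa)nL)$ is at most a small multiple of $n$. Under these assumptions Corollary 4.7 of [7] is sharp simultaneously in $n,\kappa,\gamma,r$ and $L$ for $1/L\le r\le1$. The lower bound allows the iterates to leave every neighborhood of the central path, and the step sizes may be chosen with full knowledge of the problem.

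We use one example for each of the two terms $n\gamma\sqrt{1+\kappa}$ and $n(1+\kappa)$. In the second, linear, example a single complementary pair has to reverse its order $T$ times, with $T$ of order $\sqrt{(1+\kappa)n}\,L$. A fast reversal damages the product of the pair and makes later reversals slower. This leads to $T^2$ iterations when $r=0$. The construction adapts the rotations and reflections of Ben-Tal and Nemirovski [2], with hyperbolic rotations in place of Euclidean ones. As in [3], we repeat a constraint to give it weight.

Section 2 fixes the problem class and the algorithms. Section 3 gives the upper bound. Sections 4 and 5 treat the two examples, and Section 6 combines the results.

## 2 Problem statement

For a $C^1$ mapping $f:\mathbb R^n\to\mathbb R^n$, the NCP asks for $x\ge0$ with $s=f(x)\ge0$ and $x^Ts=0$. Operations on vectors are componentwise, and $e$ is the all-one vector. We write
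$$\mathcal F^0=\{(x,s)>0:s=f(x)\},\qquad w=xs,\qquad d=\sqrt{x/s}.$$
A point of $\mathcal F^0$ is *central* if $w$ is a multiple of $e$. We fix $\rho\in(0,1)$ and put
$$\mathcal N(\rho)=\{(x,s)\in\mathcal F^0:w_{\min}\ge\rho^2w_{\max}\}.$$
The following are Conditions 2.2 and 3.2 of [7], the latter with step range $\Theta=1$. In both, $\Delta s=\nabla f(x)\Delta x$.

**Condition 2.1** *For all $x\ge0$ the matrix $\nabla f(x)$ is in $P_*(\kappa)$, that is,*
$$\Delta x^T\Delta s+4\kappa\sum_i\max\{\Delta x_i\Delta s_i,0\}\ge0\quad\text{for all }\Delta x.$$

**Condition 2.2** *If $(x,s)\in\mathcal N(\rho)$, $\|\Delta x/x+\Delta s/s\|\le1$ and $0<\theta\le1$, then*
$$\|d\,(f(x+\theta\Delta x)-f(x)-\theta\Delta s)\|\le\gamma\theta^2\|d\,\Delta s\|.$$

Let $\mathcal C(n,\kappa,\gamma)$ be the class of mappings satisfying both conditions. We use two known consequences of Condition 2.1 at points of $\mathcal F^0$. The linear map $\Delta x\mapsto\Delta x/x+\Delta s/s$ is invertible [8, Lemma 4.1]. Moreover, by [7, Lemma 3.1(i)],
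$$\|d^{-1}\Delta x\|^2+\|d\Delta s\|^2\le(1+2\kappa)\|d^{-1}\Delta x+d\Delta s\|^2.\tag{1}$$

An iteration of degree $r\ge0$ with step size $\theta>0$ solves
$$\Delta s=\nabla f(x)\Delta x,\qquad\frac{\Delta x_i}{x_i}+\frac{\Delta s_i}{s_i}=-\alpha_i,\qquad\alpha_i=\theta\frac{w_i^r}{\|w^r\|},\tag{2}$$
and moves to $x^+=x+\Delta x$, $s^+=f(x^+)$. This is the iteration of [7], with $\theta$ absorbed in the direction. The step is *admissible* if $(x^+,s^+)>0$.

**Definition 2.3** *A run is a finite sequence of admissible steps that reduces $x^Ts$ by a factor of at least $\exp(L)$. We denote by $N^*(n,\kappa,\gamma,r,L)$ the supremum, over $f\in\mathcal C(n,\kappa,\gamma)$ and central starting points, of the length of a shortest run.*

We always assume $L\ge1$ and write $r_0=\min\{r,1\}$ and $r_1=\max\{r,1\}$. The letters $c,C$ denote positive constants that depend at most on $\rho$ and may change from line to line. The notation $a\asymp b$ means $cb\le a\le Cb$, and "$n$ large" means $n\ge C$.

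## 3 An upper bound

The following argument is that of [7, 10], arranged to be uniform in $r$.

**Theorem 3.1** *If $0\le r\le n$, then $N^*\le CHL^2/(1+r_0L)$.*

**Proof:** Let $\alpha=c_1(r_0+1/L)/H$, where $c_1$ is a small constant. In each iteration choose $\theta$ so that $\alpha_i=\alpha(w_i/w_{\max})^r$. Then $\theta\le\alpha\sqrt n\le1$.

Suppose that $(x,s)\in\mathcal N(\rho)$. By (1), both $\|d^{-1}\Delta x\|^2$ and $\|d\Delta s\|^2$ are at most $(1+2\kappa)n\alpha^2w_{\max}$. In particular $|\Delta x_i|\le x_i/2$. Condition 2.2, applied to $\Delta x/\theta$, shows that $g=s^+-s-\Delta s$ satisfies $\|dg\|\le\gamma\theta\|d\Delta s\|$. Hence
$$w_i^+=w_i(1-\alpha_i)+\Delta x_i\Delta s_i+x_i^+g_i=w_i(1-\alpha_i)(1+\varepsilon_i),\qquad|\varepsilon_i|\le CH\alpha^2.$$
For small $c_1$ the step is therefore admissible.

Since $\alpha(1+r)\le1$, the numbers $w_i(1-\alpha_i)$ are ordered as the $w_i$ are. Thus $w^+_{\max}\le(1-\alpha/2)w_{\max}$, and $S=\ln(w_{\max}/w_{\min})$ satisfies
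$$S^+\le S-\alpha(1-\exp(-rS))+CH\alpha^2\le(1-\rho^2r_0\alpha)S+CH\alpha^2.$$
Initially $S=0$. By induction, during the first $\lceil2L/\alpha\rceil$ iterations we have
$$S\le CH\alpha\min\{L,1/r_0\}\le Cc_1\le2\ln(1/\rho).$$
So these iterates stay in $\mathcal N(\rho)$, and they form a run. ∎

## 4 A nonlinear example

### 4.1 Development of the example

In this section $\gamma\ge\sqrt{1+\kappa}$. Let $m=n-3$ and $\tau=(x_1+\dots+x_m)/m$, and put
$$a=\tfrac12\exp(-L/4),\qquad\omega=c_0\sqrt{(1+\kappa)m},\qquad\Gamma=c_0\gamma\omega\sqrt m,\qquad\Lambda=\Gamma^2+\Gamma+4/\rho^2.$$
The constant $c_0\le1/2$ is chosen in Lemma 4.2, and the constants $C$ in this subsection do not depend on it. Once it is fixed, we make $\omega$ and $\Gamma$ large by taking $n$ large.

Fix a smooth function $\chi_0:\mathbb R\to[0,1]$ that is zero on $(-\infty,1/4]$ and one on $[1/2,\infty)$. Let $\chi(\tau)=\chi_0(\tau/a)$, and define $o:\mathbb R\to\mathbb R^2$ by
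$$o(\tau)=\tau\chi(\tau)\,(\cos(\omega\ln\tau),\ \sin(\omega\ln\tau))$$
for $\tau>0$, and by zero otherwise. Let $\zeta$ be the $C^1$ function that equals $(1-\tau)^2$ on $[a,1]$ and is affine on either side of this interval. It is convex, $|\zeta'|\le2$, and $0\le\zeta\le1$ for $\tau\ge0$. Our mapping is
$$\begin{aligned}f_i(x)&=\tau&&(i\le m),\\ f_{m+j}(x)&=x_{m+j}+o_j(\tau)&&(j=1,2),\\ f_n(x)&=1+\Lambda(x_n-1)-\Gamma\zeta(\tau).\end{aligned}\tag{3}$$
The two oscillating components make the search direction long. Condition 2.2 then tolerates the large curvature $\Gamma$ of the last component.

**Lemma 4.1** *We have $\chi(\tau)\omega\le\|o'(\tau)\|\le2\omega$. If $\tau>0$ and $|\delta|\le\tau/2$, then*
$$\|o(\tau+\delta)-o(\tau)-o'(\tau)\delta\|\le C(\chi(\tau)\omega^2+\omega)\,\delta^2/\tau.$$

**Proof:** Write $o=AE$ with $A=\tau\chi$ and $\|E\|=1$. Then $|A'|\le C$, $|A''|\le C/\tau$, $\|E'\|=\omega/\tau$ and $\|E''\|\le2\omega^2/\tau^2$. Since $E'$ is orthogonal to $E$, we have $\|o'\|^2=(A')^2+\chi^2\omega^2$, which gives the first assertion.

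If a subscript $+$ denotes evaluation at $\tau+\delta$, the remainder equals
$$A(E_+-E-E'\delta)+(A_+-A)(E_+-E)+(A_+-A-A'\delta)E.$$
Taylor's theorem, applied to each term, gives the second assertion. ∎

**Lemma 4.2** *For small $c_0$ and large $n$, the mapping (3) belongs to $\mathcal C(n,\kappa,\gamma)$.*

**Proof:** Given $\Delta x$, let $t=(\Delta x_1+\dots+\Delta x_m)/m$. The first $m$ products $\Delta x_i\Delta s_i$ sum to $mt^2$. By completing squares, the next two sum to at least $-\omega^2t^2$, and the last is at least $-\Gamma^2t^2/\Lambda\ge-t^2$. The expression in Condition 2.1 is therefore at least $((1+4\kappa)m-\omega^2-1)t^2\ge0$.

Now let $(x,s)\in\mathcal N(\rho)$, and suppose that $\xi=\Delta x/x+\Delta s/s$ has $\|\xi\|\le1$. Put $P=\|d\Delta s\|$. The mean of $w_1,\dots,w_m$ is $\tau^2$, so $\rho^2\tau^2\le w_i\le\tau^2/\rho^2$ for all $i$. Together with $\|o(\tau)\|\le\tau$, this gives $x_i\asymp s_i\asymp\tau$ and $d_i\asymp1$ for $i\le m+2$.

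For $i\le m$ we have $\Delta s_i=t$, and hence $\sum_{i\le m}x_i\xi_i=2mt$. These two facts yield
$$\sqrt m\,|t|\le CP,\qquad\sqrt m\,|t|\le C\tau.\tag{4}$$
In particular $|t|\le\tau/2$. For $i=m+j$, $j=1,2$, we have
$$o_j'(\tau)t=\Delta s_i-\Delta x_i=(1+x_i/s_i)\Delta s_i-x_i\xi_i.$$
By Lemma 4.1, $\chi\omega|t|\le C(P+\tau)$, where $\chi=\chi(\tau)$. Combining this with (4), we obtain
$$(m+\chi\omega\sqrt m)\,t^2\le C\tau P.\tag{5}$$

Let $g=f(x+\theta\Delta x)-f(x)-\theta\Delta s$ with $0<\theta\le1$. Its first $m$ components vanish, and Lemma 4.1 bounds the next two.

The last component satisfies $|g_n|\le\Gamma\theta^2t^2$, and it vanishes unless $2a/3\le\tau\le2$. In that range $\chi=1$. Also $x_n\le2$ there: if $x_n\ge1$, then $s_n\le w_n\le4/\rho^2$, so $x_n-1\le(s_n+\Gamma)/\Lambda\le1$. Thus $d_n=x_n/\sqrt{w_n}\le C/\tau$ whenever $g_n\ne0$.

Using $\omega\le c_0\gamma\sqrt m$ and (5), we conclude that
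$$\|dg\|\le C(\chi\omega^2+\omega+\chi\Gamma)\frac{\theta^2t^2}{\tau}\le Cc_0\gamma(m+\chi\omega\sqrt m)\frac{\theta^2t^2}{\tau}\le Cc_0\gamma\theta^2P.$$
It remains to choose $c_0$ with $Cc_0\le1$. ∎

### 4.2 The lower bound

**Theorem 4.3** *If $\gamma\ge\sqrt{1+\kappa}$ and $n$ is large, then for every $r\ge0$*
$$N^*\ge c\,n\gamma\sqrt{1+\kappa}\,\frac{L^2}{1+r_0L}.$$

**Proof:** Start with $x_1=\dots=x_m=x_n=1$, and let $x_{m+j}$ be the positive root of $y(y+o_j(1))=1$. Then $w=e$.

Consider any run. By (2) the first $m$ components of $x$ remain equal to $\tau$. If $\alpha$ is the common value of $\alpha_1,\dots,\alpha_m$ and $R=w_n/\tau^2$, then
$$\tau^+=(1-\alpha/2)\tau,\qquad\alpha_n=\alpha R^r.$$
While $\tau>2a$, the gap exceeds $m\exp(-L/2)\ge n\exp(-L)$. So the run has a first iterate with $\tau\le2a$, say the $N$th.

Consider one of the first $N$ steps, and suppose that $R\le2$. We have $s_n^+=s_n+\Delta s_n-\Gamma B$, where
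$$B=\zeta(\tau^+)-\zeta(\tau)-\zeta'(\tau)(\tau^+-\tau)\ge\tfrac14\tau^2\min\{\alpha,1\}^2.$$
Positivity of $s_n^+$ implies $x_n^+>1/2$ and $s_n+\Delta s_n>0$. Hence $\alpha_n<2$, and the arithmetic–geometric mean inequality gives
$$0<w_n^+\le(1-\alpha_n/2)^2w_n-\Gamma B/2.$$
For $\Gamma\ge256$ this forces $\alpha\le1/4$. Therefore
$$R^+\le R\left(\frac{2-\alpha R^r}{2-\alpha}\right)^2-\frac{\Gamma\alpha^2}8.$$
If $R\ge1$, the first term is at most $R$. If $R<1$, it is at most $(8/7)^2$, and also at most $R+2\alpha R(1-R^r)\le R+2r_0\alpha$. Thus $R\le2$ persists, and
$$R^+\le R+2r_0\alpha-\Gamma\alpha^2/8.$$

Let $\Sigma$ be the sum of the $N$ values of $\alpha$. Since $R$ starts at one and stays positive, the sum of their squares is at most $8(1+2r_0\Sigma)/\Gamma$. Moreover $\Sigma\ge\ln(1/(2a))=L/4$. By the Cauchy–Schwarz inequality,
$$N\ge\frac{\Gamma\Sigma^2}{8(1+2r_0\Sigma)}\ge\frac{\Gamma L^2}{128(1+r_0L)}.$$
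As $\Gamma=c_0^2\gamma\sqrt{1+\kappa}\,m$, the theorem follows. ∎

## 5 A linear example

### 5.1 Development of the example

All constants in this section are absolute. We assume that $n$ is large and that
$$r_1^2\ln((1+\kappa)nL)\le c_2n\tag{6}$$
for a sufficiently small constant $c_2>0$. Put $\ell=6/\sqrt{(1+4\kappa)n}$, and define the integer $K\ge1$ by $L/4<2^{K+1}\ell\le L/2$. Let
$$m=n-K,\qquad W=(1+4\kappa)m,\qquad\nu=\sqrt{K/m},\qquad\ell_j=2^{K-j}\ell,\qquad\lambda_j=\exp(\ell_j/2).$$
Since $K\le2\ln((1+\kappa)nL)$, assumption (6) makes $r_1\nu$ as small as we wish. We use this freely below. Note that $4/\sqrt W\le\ell\le6\nu$.

Define affine functions $h_j,u_j$ of $x$, for $0\le j\le K$, by
$$h_0=1,\qquad h_j=\frac{h_{j-1}+x_j}{\lambda_j},\qquad u_K=(1+4\kappa)\sum_{i>K}x_i,\qquad u_{j-1}=\frac{u_j}{\lambda_j}+x_j.$$
They are positive for $x>0$. The mapping $s=f(x)=Mx+q$ is given by
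$$s_j=h_{j-1}-u_{j-1}+x_j\quad(1\le j\le K),\qquad s_i=h_K\quad(i>K).\tag{7}$$
With $\bar h_j=\lambda_jh_j$ and $\bar u_j=u_j/\lambda_j$, these definitions give
$$s_j-x_j=h_{j-1}-u_{j-1},\qquad s_j+x_j=\bar h_j-\bar u_j,\qquad\bar h_j+\bar u_j=h_{j-1}+u_{j-1}.\tag{8}$$
Squaring and combining these equations shows that $G_j=h_ju_j$ satisfies
$$G_{j-1}=G_j+w_j.\tag{9}$$
Increments satisfy (8) as well, so
$$\Delta h_{j-1}\Delta u_{j-1}=\Delta h_j\Delta u_j+\Delta x_j\Delta s_j,\qquad\Delta h_0=0.\tag{10}$$

**Lemma 5.1** *The mapping (7) belongs to $\mathcal C(n,\kappa,0)$, and $M$ is skew-symmetric if $\kappa=0$. For every $\mu>0$ there is a point of $\mathcal F^0$ with $w=\mu e$.*

**Proof:** Summing (10) gives
$$\sum_{j\le K}\Delta x_j\Delta s_j+(1+4\kappa)\sum_{i>K}\Delta x_i\Delta s_i=0.$$
This implies Condition 2.1, and skew-symmetry when $\kappa=0$. Condition 2.2 holds with $\gamma=0$ because $f$ is affine.

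For the last assertion prescribe $G_j=(W+K-j)\mu$, $h_0=1$ and $u_0=G_0$. Successively let $\bar h_j>\bar u_j$ be the roots of $y^2-(h_{j-1}+u_{j-1})y+G_j$. Since $0<G_j<G_{j-1}$, the roots are positive and $h_{j-1}$ lies strictly between them. Then $x_j=\bar h_j-h_{j-1}$ and $s_j=h_{j-1}-\bar u_j$ are positive with product $\mu$. Finally take $x_i=u_K/W$ for $i>K$. ∎

At a central point $x_{K+1}=\dots=x_n$, and (2) preserves this equality. We consider only such points. Let $w_*$ be the common value of $w_{K+1},\dots,w_n$, so that $G_K=Ww_*$, and put $R_j=w_j/w_*$. We call a point of $\mathcal F^0$ *regular* if $R_j^{r_1}\le2$ for all $j\le K$. We also write
$$\varphi_j=\ln\frac{h_j}{u_j},\qquad p_j=\frac{\bar h_j-\bar u_j}{\bar h_j+\bar u_j}\in(0,1),\qquad y_j=\frac{s_j-x_j}{s_j+x_j}\in(-1,1).$$
The next lemma says that $\varphi_j$ behaves like the folded quantity $|\varphi_{j-1}|-\ell_j$.

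**Lemma 5.2** *At a regular point the following hold, for $1\le j\le K$.*

(i) *$\varphi_j>|\varphi_{j-1}|-\ell_j$.*

(ii) *If $\varphi_{j-1}=0$, then $\varphi_j<\ell-\ell_j$.*

(iii) *If $|\varphi_0|\le\ell_0$, then $p_K=\mathcal O(\nu)$.*

**Proof:** Let $\psi_j=\ln(\bar h_j/\bar u_j)=\varphi_j+\ell_j>0$. By (9) and the last equation of (8),
$$\cosh^2(\psi_j/2)=(1+w_j/G_j)\cosh^2(\varphi_{j-1}/2),\qquad0<w_j/G_j\le2/W.$$
This gives (i). If $\varphi_{j-1}=0$, it gives $\psi_j\le2\sqrt{2/W}<\ell$, which is (ii).

The function $2\ln\cosh(t/2)$ is convex with derivative $\tanh(t/2)$. Hence, for $t>0$, the inequality $|\varphi_{j-1}|\le t$ implies
$$\psi_j\le t+\frac2W\coth\frac t2\le t+\frac2W\left(1+\frac2t\right).$$
Put $E_j=(2/W)\sum_{i=0}^{j-1}(1+2/\ell_i)$. If $|\varphi_0|\le\ell_0$, induction gives $\psi_j\le2\ell_j+E_j$ and $|\varphi_j|\le\ell_j+E_j$. Since $E_K\le2K/W+4/(W\ell)=\mathcal O(\nu)$, we obtain $p_K=\tanh(\psi_K/2)=\mathcal O(\nu)$. ∎

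### 5.2 The search direction and its properties

Let $\alpha$ be the common value of $\alpha_i$ for $i>K$, so that $\alpha_j=\alpha R_j^r$. Define
$$\sigma_j=\frac{\Delta s_j}{s_j}-\frac{\Delta x_j}{x_j},\qquad\delta_j=\frac{\Delta h_j}{h_j}-\frac{\Delta u_j}{u_j},\qquad\beta_j=-\frac{\Delta h_j}{h_j}-\frac{\Delta u_j}{u_j}.$$
Then $\beta_K=\alpha$ and $\delta_0=\beta_0$. In this notation the increments of the first two equations of (8) read
$$\delta_{j-1}=p_j(\sigma_j+y_j(\beta_{j-1}-\alpha_j)),\qquad\delta_j=p_j(y_j\sigma_j+\beta_j-\alpha_j).\tag{11}$$
The linearization of (9), and equation (10), become
$$G_{j-1}\beta_{j-1}=G_j\beta_j+w_j\alpha_j,\tag{12}$$
$$G_{j-1}(\delta_{j-1}^2-\beta_{j-1}^2)=G_j(\delta_j^2-\beta_j^2)+w_j(\sigma_j^2-\alpha_j^2).\tag{13}$$
Equations (11)–(13) remain valid when $\alpha_1,\dots,\alpha_K,\alpha$ in (2) are replaced by arbitrary real numbers.

**Lemma 5.3** *Let $\eta=\big(\sum_{i\le K}R_i(\alpha_i-\alpha)^2/W\big)^{1/2}$. Then*
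$$|\sigma_j|\ge|\delta_K|-|\alpha_j-\alpha|-3\eta\qquad(1\le j\le K).$$

**Proof:** By linearity the direction is the sum of two directions. The first, marked by a prime, has every $\alpha_i$ replaced by $\alpha$. The second, marked by a double prime, has $\alpha_i$ replaced by $\alpha_i-\alpha$.

For the first direction (12) gives $\beta_j'=\alpha$, and then (11) gives $\delta_j'=y_j\delta_{j-1}'$. So $|\delta_j'|$ is nonincreasing in $j$.

For the second direction, (12) and the Cauchy–Schwarz inequality give
$$G_j(\beta_j'')^2\le\sum_{j<i\le K}w_i(\alpha_i-\alpha)^2\le G_K\eta^2.$$
Sum (13) from $j+1$ to $K$ and use the first of these inequalities. This yields
$$G_j(\delta_j'')^2\le G_K(\delta_K'')^2+\sum_{i\le K}w_i(\sigma_i'')^2=G_K\eta^2,$$
where the equality is the sum of (13) from $1$ to $K$.

Since $G_j\ge G_K$, we get $|\beta_j-\alpha|\le\eta$ and $|\delta_j''|\le\eta$ for $0\le j\le K$. Consequently $|\delta_{j-1}|\ge|\delta_K|-2\eta$. The first equation of (11) now proves the lemma. ∎

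At a regular point we have
$$|\alpha_j-\alpha|\le\alpha,\qquad|\alpha_j-\alpha|\le r_0\alpha\ln(16/R_j).\tag{14}$$
The first inequality follows from $R_j^r\le2$, and it implies the second if $r\ge1$. For $r<1$, use $1-R^r\le r\ln(1/R)$ on $(0,1]$ and $R^r-1\le r$ on $[1,2]$. As $R\ln^2(16/R)$ is bounded on $(0,2]$, it follows that $\eta=\mathcal O(r_0\alpha\nu)$.

**Lemma 5.4** *Consider an admissible step from a regular point with $|\varphi_0|\le\ell_0$. Then $\alpha=\mathcal O(\nu)$, every point of the segment traversed is regular, and $\varphi_0$ increases by at least $\alpha/2$.*

**Proof:** Admissibility means that $|\sigma_j|<2-\alpha_j$ for $j\le K$ and $|\delta_K|<2-\alpha$. By (11) and Lemma 5.2(iii),
$$|\delta_K|\le p_K(|\sigma_K|+|\alpha_K-\alpha|)=\mathcal O(\nu).\tag{15}$$
Summing (13) gives $\alpha^2\le\delta_K^2+8K/W$. Hence $\alpha=\mathcal O(\nu)$.

The new ratios are
$$R_j^+=R_j\,\frac{(2-\alpha_j)^2-\sigma_j^2}{(2-\alpha)^2-\delta_K^2}.$$
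If $R_j^{r_1}\le3/2$, then $(R_j^+)^{r_1}\le\frac32(1+\mathcal O(\nu))^{r_1}\le2$.

Otherwise $R_j^r\ge(3/2)^{r_0}$, so $\varepsilon=\alpha_j-\alpha\ge r_0\alpha\ln(3/2)\ge3\eta$. Lemma 5.3 gives $|\sigma_j|\ge|\delta_K|-2\varepsilon$. Therefore
$$\delta_K^2-\sigma_j^2\le4\varepsilon|\delta_K|\le\varepsilon\le(2-\alpha)^2-(2-\alpha_j)^2,$$
and $R_j^+\le R_j$. Thus the new point is regular. Every shorter step is admissible too, so the whole segment is regular.

Finally, $\varphi_0=-\ln u_0$ and $u_0^+=(1-\beta_0)u_0$. By (12), $\beta_0\ge\alpha G_K/G_0\ge\alpha W/(W+2K)\ge\alpha/2$. ∎

### 5.3 Oscillation of the iterates

We start at the central point with $\mu=\exp(\ell_0)/(W+K)$, where $\varphi_0=-\ln G_0=-\ell_0$, and fix an arbitrary run. At a regular point with $\varphi_0\le\ell_0$ we have
$$x^Ts\ge mw_*\ge\frac{m\exp(-\ell_0)}{W+2K}>n\mu\exp(-L),$$
because $2\ell_0\le L/2$ and $K/m$ is small. By Lemma 5.4 and induction, the run therefore has a first iterate with $\varphi_0>\ell_0$, say the $N$th. The polygonal path through the iterates $0,\dots,N$ consists of regular points. The first $N-1$ steps raise $\varphi_0$ by at most $L/2$, so the values of $\alpha$ in the first $N$ steps satisfy
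$$\sum\alpha\le L+1\le2L.\tag{16}$$

**Lemma 5.5** *Let $T=2^{K-1}$. There are iterates $0\le k_0<\dots<k_T\le N$ at which, alternately, $x_K$ and $s_K$ are at least $4\sqrt{w_*}$.*

**Proof:** We claim that for $0\le j\le K-1$ the path has $2^j+1$ successive points at which $|\varphi_j|\ge\ell_j-\ell$, with alternating signs of $\varphi_j$. For $j=0$ take the two ends.

Suppose that the claim holds for $j-1$. At each of its points, Lemma 5.2(i) gives $\varphi_j>\ell_j-\ell$. Between two consecutive ones $\varphi_{j-1}$ vanishes somewhere, and there $\varphi_j<-(\ell_j-\ell)$ by Lemma 5.2(ii). This proves the claim.

For $j=K-1$ the threshold is $\ell$. The function $\varphi_{K-1}$ is the logarithm of a ratio of affine functions, so it is monotone on each segment. Hence every maximal piece of the path with $\varphi_{K-1}\ge\ell$, or with $\varphi_{K-1}\le-\ell$, contains an iterate. By (8),
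$$s_K-x_K=2\sqrt{G_{K-1}}\sinh(\varphi_{K-1}/2).$$
At these iterates this difference alternates in sign, and its absolute value is at least $\ell\sqrt{Ww_*}\ge4\sqrt{w_*}$. ∎

### 5.4 The lower bound

We measure the oscillating pair by
$$U=\ln\frac{4\sqrt{w_*}}{x_K},\qquad V=\ln\frac{4\sqrt{w_*}}{s_K},\qquad D=U+V=\ln\frac{16}{R_K}>1.$$

**Lemma 5.6** *For each of the first $N$ steps, put $t=\sigma_K/(2-\alpha_K)$ and $b=4r_0\alpha$. Then $b\le1$ and*
$$D^+\ge D+\tfrac12t^2-bD,\qquad\max\{U-U^+,\,V-V^+\}\le\min\{2,\ 2|t|+bD\}.$$

**Proof:** We have $|t|<1$ and $b=\mathcal O(\nu)$. Let $t_*=\delta_K/(2-\alpha)$ and $\varepsilon=|\alpha_K-\alpha|$. The step multiplies $s_K$ by $(1-\alpha_K/2)(1+t)$, $x_K$ by $(1-\alpha_K/2)(1-t)$, and $w_*$ by $(1-\alpha/2)^2(1-t_*^2)$. Thus
$$U^+-U=z-\ln(1-t),\qquad V^+-V=z-\ln(1+t),$$
where
$$z=\tfrac12\ln(1-t_*^2)+\ln\frac{2-\alpha}{2-\alpha_K}.$$
By (14), $\varepsilon=\mathcal O(\nu)$ and $4\varepsilon\le bD$. By (15), $|t_*|\le p_K(2|t|+\varepsilon)$. Since $p_K=\mathcal O(\nu)$, we obtain $z\ge-t^2/4-2\varepsilon$. Both assertions now follow from $-\ln(1-t^2)\ge t^2$ and $\ln(1\pm t)\le|t|$. ∎

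**Theorem 5.7** *Let $n$ be large and let (6) hold. For the linear mapping (7) and the central starting point of Section 5.3, every run has at least*
$$c\,n(1+\kappa)\frac{L^2}{1+r_0L}$$
*steps.*

**Proof:** Let the subscript $k$ refer to the $k$th iterate and the step leaving it. Define
$$\Phi_k=\frac1{D_k}-2\sum_{i<k}b_i.$$
By Lemma 5.6 and $D_{k+1}>1$,
$$\Phi_k-\Phi_{k+1}\ge\frac{t_k^2}{2D_kD_{k+1}}+b_k\ge0.\tag{17}$$
By (16), the total decrease $\Phi_0-\Phi_N$ is at most $1+16r_0L$.

Consider the passage from iterate $k_{i-1}$ to iterate $k_i$ of Lemma 5.5. Let $N_i$ be its number of steps, and let $\bar D$ be the value of $D$ at its start. We show that $\Phi$ decreases by at least $1/(64N_i)$ during the passage.

At its start one of $U,V$ is nonpositive. The other is then at least $\bar D$, and it is nonpositive at the end. Lemma 5.6 gives
$$\bar D\le2N_i,\qquad\bar D\le\sum(2|t_k|+b_kD_k),\tag{18}$$
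with the sum taken over the passage.

If $D_k\ge2\bar D$ for some $k\in[k_{i-1},k_i]$, then $\Phi$ has already decreased by at least $1/(2\bar D)\ge1/(4N_i)$ at that iterate.

Otherwise (18) gives $\sum(|t_k|/\bar D+b_k)\ge1/2$. The Cauchy–Schwarz inequality, $b_k\le1$ and (17) then yield
$$\frac1{4N_i}\le\sum\left(\frac{|t_k|}{\bar D}+b_k\right)^2\le16\sum\left(\frac{t_k^2}{8\bar D^2}+b_k\right)\le16\,(\Phi_{k_{i-1}}-\Phi_{k_i}).$$

Summing over the passages, we find $\sum_{i=1}^T1/N_i\le64(1+16r_0L)$. Hence
$$N\ge\sum_{i=1}^TN_i\ge\frac{T^2}{64(1+16r_0L)}.$$
Finally, $T>L/(16\ell)=L\sqrt{(1+4\kappa)n}/96$. ∎

## 6 The complexity of the family

**Theorem 6.1** *Let $n$ be large, $\kappa,\gamma\ge0$, $L\ge1$ and $0\le r\le n$. Suppose that $\gamma\ge\sqrt{1+\kappa}$ or that (6) holds. Then, with constants depending only on $\rho$,*
$$N^*(n,\kappa,\gamma,r,L)\asymp n\left(1+\kappa+\gamma\sqrt{1+\kappa}\right)\frac{L^2}{1+\min\{r,1\}L}.$$

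**Proof:** The upper bound is Theorem 3.1. If $\gamma\ge\sqrt{1+\kappa}$, then $H\le2n\gamma\sqrt{1+\kappa}$ and Theorem 4.3 applies. Otherwise $H\le2n(1+\kappa)$, and Theorem 5.7 applies because $\mathcal C(n,\kappa,0)\subseteq\mathcal C(n,\kappa,\gamma)$. ∎

**Corollary 6.2** *Let $n$ be large and $1\le L\le\exp(cn)$, with $c$ a small absolute constant. There is a linear program in standard form with $2n$ variables, and a central starting point, with the following property. For any admissible step sizes, common to the primal and the dual, reducing the gap by a factor $\exp(L)$ takes $\Omega(nL^2)$ iterations of the algorithm of [10] and $\Omega(nL)$ iterations of the algorithm of [5].*

**Proof:** Take $\kappa=0$ in (7), and minimize $q^Tx$ subject to $Mx-z=-q$ and $x,z\ge0$. Since $M$ is skew-symmetric, a dual vector $y$ has slacks $(My+q,\,y)$. Start with $x=y$ at the central point of Section 5.3.

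At a point with $x=y$, two copies of a direction (2) solve the equations for the direction of the linear program, up to a positive factor. By uniqueness, the iterates therefore consist of two copies of a run for (7). Apply Theorem 5.7 with $r=0$ and $r=1$. ∎

**Remark 6.3** Within the range of Theorem 6.1, the bounds of [7] compare with the true complexity as follows.

- For $1/L\le r\le1$, and for each fixed $r>1$, Corollary 4.7 of [7] can be improved only by a constant factor.
- For $0<r<1/L$, its factor $1/r$ can be replaced by $L$, and by nothing of smaller order.
- For $r=0$, the term $\gamma\sqrt{1+\kappa}\,n^{3/2}L^2$ arising in Theorem 4.10 of [7] can be divided by $\sqrt n$. The resulting bound is sharp.

In particular, no step size rule gives these algorithms the square root dependence on $\kappa$ of [9]. By Theorem 5.7 the dependence is linear even when $\kappa$ is exponential in $n$.

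**Remark 6.4** The examples have real data that depend on $L$, and $L$ measures the reduction of the gap rather than the input length. The lower bounds concern the directions (2) applied to the problem as given. They do not cover methods with correctors, higher order steps, or a rescaling of the rows as in [4]. Indeed, the matrix in (7) is a row scaling of a skew-symmetric matrix. We have not determined $N^*$ when $r>n$, or when $\gamma<\sqrt{1+\kappa}$ and (6) fails.
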